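\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\overline{S}}
\newcommand{\bs}{\overline{s}}
\newcommand{\SSE}{\operatorname{SSE}}
\newcommand{\GM}{\operatorname{GM}}

\title{\bf A Short Proof of the Exact Pivot for\\ Randomized Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized regression tree chooses each split by maximizing a gain perturbed
with Gaussian noise. Bakshi, Huang, Panigrahi and Dempsey constructed a pivot
for the mean of a leaf that is exactly uniform given the entire fitted tree,
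although it involves only the ancestors of that leaf. We give a short,
self-contained proof of their theorem. The probability of a fixed tree is a
product over its nodes, and a single integration of this product shows that the
pivot is uniform. The proof needs neither conditional independence nor
conditional densities. It also covers adaptive stopping rules and contrasts
between leaves. We correct a sign in the printed formula for the pivot and show
that the correction is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression tree divides the predictor space into regions and predicts the
response in each region by an average \citep{breiman1984}. It is natural to
report a confidence interval with each of these averages. The usual Wald
interval is not valid for this purpose, because the responses being averaged
were also used to choose the regions.

Conditional selective inference addresses this problem by calibrating the
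interval given the fitted tree. \citet{neufeld2022} carried this out for CART.
\citet{bakshi2024} then proposed \emph{Randomized Regression Trees} (RRT), in
which Gaussian noise is added to the gain of every candidate split. Their main
result, Theorem~4.2 of that paper, gives an explicit pivot for the mean of a
leaf and states that it is uniform conditional on all the splits in the tree.

The original proof has four stages. Their Lemma~4.1 removes the splits off the
path to the leaf, by arguing that these are conditionally independent of the
splits on the path and independent of the leaf average. Their Proposition~4.1
derives the conditional density of the leaf average given the tree and a
residual vector. Their Proposition~4.2 computes the probability of the path.
Finally, the probability integral transform is applied to the conditional
density.

In this paper, we compute the probability of the \emph{whole tree} and then
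integrate once. The theorem is due to \citet{bakshi2024} and the tools are
classical. Our contribution is the shorter route, which has three advantages.
\begin{enumerate}
\item No separate argument is needed for the splits off the path. The
probability of the whole tree is as easy to compute as that of one path, and
the additional factors do not contain the responses in the leaf. This
observation takes the place of both independence arguments.
\item We never condition on an event of probability zero. Bayes' rule and the
conditional density are replaced by one use of Tonelli's theorem, and no result
from selective inference is invoked.
\item The same proof gives the two theorems on adaptive stopping rules in the
supplement of \citet{bakshi2024}, and a pivot for any linear contrast of the
mean vector.
\end{enumerate}

One point about the statement needs care. The weight in the pivot is meant to be
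the probability of selecting the splits on the path, but the Gaussian integral
printed for it has the sign of its mean reversed. We prove the theorem with the
intended weight. Supplement~\ref{app:sign} shows that it is false with the
printed sign.

\section{Worked Example and Related Work}
\label{sec:example}

\noindent\textbf{Example}. Fix a tree of depth two, with root $P_0$, internal
children $P_1$ and $P_2$, and a leaf $\cR\subset P_1$. For a response vector
$y$, let $q_k(y)$ be the probability that the prescribed split of $P_k$ has the
largest noisy gain there. The three comparisons use separate noise, so the
algorithm returns this tree with probability
\[
q_0(y)\,q_1(y)\,q_2(y).
\]
Now move $y$ along a line by adding a common constant to the responses in
$\cR$. We observe the following.
\begin{itemize}
\item The factor $q_2$ does not change, since $P_2$ contains none of these
responses. Along the line, the Gaussian density times $q_0q_1q_2$ is therefore
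proportional to a univariate Gaussian density times $q_0q_1$.
\item The pivot is the fraction of this mass that lies to the left of $y$ on
the line. The set where the pivot is at most $a$ thus takes a fraction $a$ of
the mass on every such line, and so a fraction $a$ of the total.
\end{itemize}
Section~\ref{sec:pivot} carries out these steps for an arbitrary tree.

\medskip
\noindent\textbf{Related work}. Restricting a Gaussian vector to a line through
the data is the standard device of \citet{lee2016} and \citet{fithian2014}.
Weighting its density by the probability of a randomized selection is due to
\citet{tian2018}, who obtain an exact pivot for a general weight;
\citet[Theorem~1]{sood2024} gives a version in terms of p-values. These general
results leave the weight to be identified in each problem. Our final
integration is the elementary calculation behind them and behind the
transformation of \citet{rosenblatt1952}.

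For trees, the reduction to a single branch appears in
\citet[Lemma~1]{neufeld2022}, for sibling contrasts in non-randomized CART. The
Gaussian orthant probability at a node, and the fact that nodes off the path
are disjoint from the leaf, are both taken from \citet{bakshi2024}.
Proposition~\ref{prop:tree} below is the whole-tree version of their
Proposition~4.2. Writing the probability of a tree as a product over its nodes
is also familiar from Bayesian tree priors \citep{chipman1998}.

Later work uses the exponential mechanism in place of Gaussian noise.
\citet{bakshi2025} obtain asymptotic pivots for classification trees,
conditional on the splits along the path to a leaf, and \citet{wu2025} correct
for a sequence of randomized merges in hierarchical clustering.
\citet[Theorem~3.5]{bakshi2026} give a concise derivation of an exact pivot
after selecting winners, through a conditional density and the probability
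integral transform. Selection in that problem has a single stage, so there are
no splits off the path to remove.

\section{RRT algorithm and model}
\label{sec:model}

The predictors $X_1,\dots,X_n\in\R^p$ are fixed, and $n_P$ is the number of
them in a region $P\subseteq\R^p$. We write $\phi(\cdot\,;m,\Sigma)$ for the
density of $\cN(m,\Sigma)$ in any dimension, and $\Phi$ for the standard normal
distribution function.

\subsection{Growing the tree}

A \emph{node} is specified by the sequence of splits and left or right turns
that leads to it from the root $\R^p$. We use the same letter $P$ for a node
and its region. Each node has a noise level $\tau_P>0$ and a finite set
$\chi_P$ of candidate splits, where a split $s$ partitions $P$ into children
$P^l_s$ and $P^r_s$. These objects may depend on the predictors but not on the
response. We set $\chi_P=\emptyset$ at the maximum depth, when $n_P\le1$, and
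whenever another deterministic rule forbids splitting. There are thus finitely
many possible nodes.

The \emph{gain} $G(y;P,s)$ may be any real-valued Borel function of the
responses $(y_i:X_i\in P)$. The CART gain used by \citet{bakshi2024} is
\begin{equation}
\label{eq:cart}
G(y;P,s)=n_P^{-1/2}\bigl\{\SSE(y;P)-\SSE(y;P^l_s)-\SSE(y;P^r_s)\bigr\},
\end{equation}
where $\SSE(y;P)$ is the sum of squared deviations of the responses in $P$ from
their average.

Given a response vector $y$, the algorithm starts at the root. At each node $P$
that it reaches, it stops if $\chi_P$ is empty. Otherwise it makes the split
$s\in\chi_P$ with the largest noisy gain
\[
G(y;P,s)+W_P(s),\qquad W_P(s)\sim\cN(0,\tau_P^2),
\]
and continues in both children. All the variables $W_P(s)$ are independent, so
ties have probability zero. We draw these variables in advance at every
possible node, and call the collection $W$. This is equivalent to drawing fresh
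noise on arrival, since the noise at a node is read only when that node is
reached. The output $\bS(y,W)$ records the splits and the nodes at which they
are made.

\subsection{Model and target of inference}

Let $Y\sim\cN(\mu,\sigma^2I_n)$ be independent of $W$, with $\sigma>0$ known
and $\mu\in\R^n$ arbitrary, and write $\bS=\bS(Y,W)$. Fix a possible output
$\bs$. Let $\cI$ be its set of internal nodes and let $s_P$ be its split at
$P\in\cI$. Fix a leaf $\cR$ of $\bs$ with $n_\cR\ge1$, and let
$\cA\subseteq\cI$ be the set of ancestors of $\cR$. None of these objects is
random. The target of inference is
\[
\theta=\nu^\top\mu,\qquad\text{where }\nu_i=n_\cR^{-1/2}\,\mathbf{1}\{X_i\in\cR\}.
\]
Thus $\nu$ is a unit vector, and $\theta$ is $\sqrt{n_\cR}$ times the mean
response in the leaf.

\section{Exact pivot for a leaf mean}
\label{sec:pivot}

\subsection{Probability of the fitted tree}

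For $P\in\cI$, put $d_P=|\chi_P|$ and define
\begin{equation}
\label{eq:q}
\begin{gathered}
m_P(y)=\bigl(G(y;P,s_P)-G(y;P,s)\bigr)_{s\in\chi_P\setminus\{s_P\}},
\qquad
\Omega_P=\tau_P^2\bigl(I+\mathbf{1}\mathbf{1}^\top\bigr),\\
q_P(y)=\int_{\R_+^{d_P-1}}\phi\bigl(u;m_P(y),\Omega_P\bigr)\,du\in(0,1],
\end{gathered}
\end{equation}
with $q_P=1$ if $d_P=1$. Proposition~\ref{prop:tree} is the only fact we need
about the randomization.

\begin{proposition}
\label{prop:tree}
For every $y\in\R^n$, we have
$\Prob[\bS(y,W)=\bs]=\prod_{P\in\cI}q_P(y)$.
\end{proposition}

\begin{proof}
Going down from the root, the algorithm reproduces $\bs$ exactly when $s_P$ has
the largest noisy gain at every $P\in\cI$. At the node $P$, this says that the
vector
\[
m_P(y)+\bigl(W_P(s_P)-W_P(s)\bigr)_{s\in\chi_P\setminus\{s_P\}}
\sim\cN\bigl(m_P(y),\Omega_P\bigr)
\]
has positive entries, which happens with probability $q_P(y)$. Different nodes
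use independent noise, so these probabilities multiply.
\end{proof}

\subsection{The pivot and its distribution}

Write $y\in\R^n$ as $z+t\nu$, with $t=\nu^\top y$ and $z\in\nu^\perp$, and
define
\begin{equation}
\label{eq:pivot}
h_z(t)=\phi(t;\theta,\sigma^2)\prod_{P\in\cA}q_P(z+t\nu),
\qquad
U_\theta(z+t\nu)=\frac{\int_{-\infty}^{t}h_z(r)\,dr}{\int_{-\infty}^{\infty}h_z(r)\,dr}.
\end{equation}
In the notation of \citet{bakshi2024}, $z$ is $P^\perp_{\nu_\cR}y$, the product
over $\cA$ is $\Lambda_{\bs_\cR}(t,z)$ with its sign corrected, and $U_\theta$
is their pivot. We can now state and prove their theorem.

\begin{theorem}
\label{thm:main}
Conditional on $\bS=\bs$, the pivot $U_\theta(Y)$ has the
$\operatorname{Unif}(0,1)$ distribution.
\end{theorem}

\begin{proof}
Since $Y$ and $W$ are independent, Proposition~\ref{prop:tree} gives, for every
Borel set $B$,
\begin{equation}
\label{eq:joint}
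\Prob[Y\in B,\ \bS=\bs]=\int_Bf(y)\,dy,
\qquad
f(y)=\phi(y;\mu,\sigma^2I_n)\prod_{P\in\cI}q_P(y)>0.
\end{equation}
Consider $f$ on the line $t\mapsto z+t\nu$, for $z\in\nu^\perp$. By Pythagoras'
theorem,
$\|z+t\nu-\mu\|^2=(t-\theta)^2+\|z+\theta\nu-\mu\|^2$.
A node $P\in\cI\setminus\cA$ is disjoint from the leaf $\cR$, so the responses
in $P$, and hence $q_P$, do not vary with $t$. Collecting the factors free of
$t$ into $c(z)>0$, we get
\begin{equation}
\label{eq:line}
f(z+t\nu)=c(z)\,h_z(t).
\end{equation}

Fix $a\in(0,1)$. As $h_z$ is positive and integrable, $U_\theta$ increases
strictly and continuously from $0$ to $1$ along the line. It is therefore at
most $a$ exactly when $t\le t_z$, where $U_\theta(z+t_z\nu)=a$. By Tonelli's
theorem and the definition of $U_\theta$,
\begin{align*}
\Prob[U_\theta(Y)\le a,\ \bS=\bs]
&=\int_{\nu^\perp}c(z)\int_{-\infty}^{t_z}h_z(t)\,dt\,dz\\
&=a\int_{\nu^\perp}c(z)\int_{-\infty}^{\infty}h_z(t)\,dt\,dz
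=a\,\Prob[\bS=\bs].
\end{align*}
Dividing by $\Prob[\bS=\bs]=\int f>0$ proves the theorem.
\end{proof}

The function $U_\theta$ involves $\mu$ only through $\theta$. Hence the set of
$\vartheta\in\R$ with $\alpha/2\le U_\vartheta(Y)\le1-\alpha/2$ is a confidence
set for $\theta$, with coverage exactly $1-\alpha$ given the fitted tree.

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Nothing below is used in the proof of Theorem~\ref{thm:main}.
Supplement~\ref{app:sign} justifies the sign correction, and
Supplement~\ref{app:adaptive} treats adaptive stopping rules and other
contrasts.

\appendix

\section{The sign in the selection probability}
\label{app:sign}

\citet{bakshi2024} work with the vector $\beta=-m_P(y)$. They correctly
describe selection at a node as the event that a $\cN(0,\Omega_P)$ vector
exceeds $\beta$ in every coordinate. Translating this event to the positive
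orthant gives a Gaussian integral with mean $-\beta$, as in \eqref{eq:q}. Their
definition of $\Lambda$, and the last change of variables in the proof of their
Proposition~4.2, have mean $\beta$ instead. The following result shows that
this slip must be corrected for the theorem to hold.

\begin{proposition}
Let $\widetilde U$ be defined by \eqref{eq:q} and \eqref{eq:pivot} with $-m_P$
in place of $m_P$. There is a tree $\bs$ of depth one, with $n=3$ and the CART
gain, for which $\widetilde U(Y)$ is not uniform given $\bS=\bs$, whatever the
values of $\mu$, $\sigma$ and the noise level $\tau$.
\end{proposition}

\begin{proof}
Take $p=1$ and $X_i=i$. The two candidate splits separate the observations as
$\{1\},\{2,3\}$ and as $\{1,2\},\{3\}$. Let $\bs$ make the first split and let
$\cR$ be its left leaf. Then $t=y_1$, $z=(0,y_2,y_3)$, and at the root
\[
m(y)=\frac{(t-y_2)^2-(y_2-y_3)^2}{2\sqrt3},
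\qquad
q(y)=\Phi\Bigl(\frac{m(y)}{\sqrt2\,\tau}\Bigr).
\]
Reversing the sign replaces $q$ by $1-q$. Fix $z$. Since
$\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, there is $b>0$ such that
$1-q(z+t\nu)\le e^{-bt^4}$ for all large $t$. Integrating against the normal
density gives $1-\widetilde U(z+t\nu)\le C(z)e^{-bt^4}$ for all large $t$, with
$C(z)<\infty$. On the other hand, $h_z(t)/\phi(t;\theta,\sigma^2)\to1$ as
$t\to\infty$. Hence
\[
\int_{-\infty}^{\infty}\bigl\{1-\widetilde U(z+t\nu)\bigr\}^{-1/2}h_z(t)\,dt=\infty
\qquad\text{for every }z.
\]
By \eqref{eq:joint} and \eqref{eq:line},
$\mathbb{E}[\{1-\widetilde U(Y)\}^{-1/2}\mid\bS=\bs]=\infty$. For a uniform
variable this expectation would be $2$.
\end{proof}

\section{Pivots under adaptive stopping rules}
\label{app:adaptive}

We now take $G$ to be the CART gain \eqref{eq:cart} and fix a threshold
$\lambda\in\R$. Each of the two adaptive rules of \citet{bakshi2024} allows the
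algorithm to stop at a node with $\chi_P\ne\emptyset$. Fix a possible output
$\bs$. For every node $P$ of $\bs$, including the leaves, let
$\widetilde q_P(y)$ be the probability that the decision at $P$, made with
response $y$, agrees with $\bs$. A leaf with $\chi_P=\emptyset$ has
$\widetilde q_P=1$. Without adaptive stopping, every leaf is of this kind, and
$\widetilde q_P=q_P$ at internal nodes.

\medskip
\noindent\textbf{Thresholding the gain}. Under the first rule, the winning
split is made only if its noisy gain is at least $\lambda$. At an internal
node, this adds the coordinate $G(y;P,s_P)+W_P(s_P)-\lambda$ to the Gaussian
vector in the proof of Proposition~\ref{prop:tree}, so that
\[
\widetilde q_P(y)=\int_{\R_+^{d_P}}\phi\left(u;
\begin{pmatrix}G(y;P,s_P)-\lambda\\ m_P(y)\end{pmatrix},
\begin{pmatrix}\tau_P^2&\tau_P^2\mathbf{1}^\top\\ \tau_P^2\mathbf{1}&\Omega_P\end{pmatrix}
\right)du.
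\]
At a leaf,
$\widetilde q_P(y)=\prod_{s\in\chi_P}\Phi\bigl(\{\lambda-G(y;P,s)\}/\tau_P\bigr)$.

\medskip
\noindent\textbf{Cost complexity}. Grow a non-randomized CART tree of fixed
positive depth from $P$, breaking ties in a fixed order. Let $\GM(y;P)$ be its
total reduction in squared error divided by its number of splits. Under the
second rule, the winning split is made only if
$\GM(y;P)+\widetilde W_P\ge\lambda$, where $\widetilde W_P\sim\cN(0,\tau_P^2)$
is a further independent noise variable. Thus
\[
\widetilde q_P(y)=\Phi\Bigl(\frac{\GM(y;P)-\lambda}{\tau_P}\Bigr)q_P(y)
\qquad\text{and}\qquad
\widetilde q_P(y)=\Phi\Bigl(\frac{\lambda-\GM(y;P)}{\tau_P}\Bigr)
\]
at an internal node and at a leaf with $\chi_P\ne\emptyset$, respectively.

\begin{theorem}
\label{thm:adaptive}
Use the CART gain, with either adaptive rule or with none. Fix a possible
output $\bs$ and any unit vector $\nu\in\R^n$, and put $\theta=\nu^\top\mu$.
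Let $\cA$ be a set of nodes of $\bs$ such that $\nu$ is constant on
$\{i:X_i\in P\}$ for each node $P$ of $\bs$ outside $\cA$. Define $U_\theta$ by
\eqref{eq:pivot} with $\widetilde q_P$ in place of $q_P$. Then $U_\theta(Y)$
has the $\operatorname{Unif}(0,1)$ distribution conditional on $\bS=\bs$.
\end{theorem}

\begin{proof}
For fixed $y$, the decision at a node uses only the noise at that node. Hence
\eqref{eq:joint} holds with the product of the positive factors
$\widetilde q_P$ over all nodes of $\bs$. For $P\notin\cA$, moving $y$ in the
direction $\nu$ adds a common constant to the responses in $P$. This preserves
$\SSE(y;Q)$ for every region $Q\subseteq P$. It therefore preserves all gains
within $P$, the CART tree grown from $P$ and $\GM(y;P)$, and so also
$\widetilde q_P(y)$. Thus \eqref{eq:line} holds, and the last paragraph of the
proof of Theorem~\ref{thm:main} applies unchanged.
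\end{proof}

For the mean of a leaf $\cR$, we may take $\cA$ to be the ancestors of $\cR$.
This gives both adaptive pivots of \citet{bakshi2024}, with the same sign
correction. It also accounts for the decision to stop at $\cR$ itself, which
their proof does not discuss: that decision involves the responses in $\cR$,
but is unaffected by shifting them together. For sibling leaves $\cR$ and
$\cR'$, taking $\nu_i$ proportional to
$\mathbf{1}\{X_i\in\cR\}/n_\cR-\mathbf{1}\{X_i\in\cR'\}/n_{\cR'}$, with the
same set $\cA$, gives an exact pivot for the difference of their means.

\end{document}
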